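\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title[Non-central sections: a short proof]{A short proof of the lower bounds on non-central sections of symmetric isotropic convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jakimiuk, Murawski and Nayar found asymptotically sharp lower bounds for the volume of a section of a symmetric isotropic convex body $K$ by a hyperplane at distance $t_0L_K$ from the origin, where $t_0\in[0,\sqrt3]$ and $L_K$ is the isotropic constant. We give a short elementary proof of their theorem. Localization and two-parameter optimization are replaced by one comparison, with a density chosen to match the logarithmic slope of the section function at the given point.
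\end{abstract}

\maketitle

\section{Introduction}

The volumes of hyperplane sections of a convex body are closely tied to its second moments. For central sections the sharp inequalities are classical, see Ball \cite{B88} and Fradelizi \cite{F99}; the survey \cite{NT23} describes many related extremal problems. This note concerns sections at a prescribed distance from the origin.

A convex body $K\subseteq\R^d$ is symmetric if $K=-K$. Such a body is isotropic, with isotropic constant $L_K>0$, if $\vol_d(K)=1$ and $\int_K\langle x,u\rangle^2\dd x=L_K^2$ for all unit vectors $u$. For these bodies Melbourne, Tkocz and Wyczesany \cite{MTW26} showed that $L_K\vol_{d-1}(K\cap H)\ge e^{-\sqrt6}/\sqrt2$ whenever the hyperplane $H$ is within distance $\sqrt3L_K$ of the origin, and they raised the problem of the best bound at each smaller distance. It was solved by Jakimiuk, Murawski and Nayar \cite{JMN26}, whose theorem we reprove here.

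Write $f_X$ and $\sigma_X$ for the density and the standard deviation of a random variable $X$. For $b>0$ define the truncated Laplace variable $Y_b$ and $\sigma(b)=\sigma_{Y_b}$ by
\[
f_{Y_b}(x)=\frac{e^{-|x|}}{2(1-e^{-b})}\one_{[-b,b]}(x),
\qquad
\sigma(b)^2=\frac{\int_0^bx^2e^{-x}\dd x}{1-e^{-b}}=2-\frac{b(b+2)}{e^b-1},
\]
and put
\[
G_{t_0}(b)=\sigma(b)f_{Y_b}(t_0\sigma(b)),
\qquad
c_0=\inf_{b>0}\frac1{\sigma(b)}\log\left(\frac{\sqrt3\,\sigma(b)}{1-e^{-b}}\right).
\]
A numerical evaluation, which we quote from \cite{JMN26} and do not use, gives $c_0\approx0.63217$.

\begin{theorem}[\cite{JMN26}]\label{thm:slice}
Let $K\subseteq\R^d$ be a symmetric isotropic convex body and let $H$ be a hyperplane whose distance from the origin is $t_0L_K$.
\begin{enumerate}
\item[(a)] If $t_0\in[0,\sqrt3]$, then $L_K\vol_{d-1}(K\cap H)\ge\inf_{b>0}G_{t_0}(b)$.
\item[(b)] If $t_0\in[\frac1{\sqrt2},\sqrt3]$, then $L_K\vol_{d-1}(K\cap H)\ge\frac1{\sqrt2}e^{-t_0\sqrt2}$.
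\item[(c)] If $t_0\in[0,c_0]$, then $L_K\vol_{d-1}(K\cap H)\ge\frac1{2\sqrt3}$.
\end{enumerate}
\end{theorem}

\begin{remark}
None of these bounds can be replaced by a larger one independent of $d$. Examples are given in Section \ref{sec:sharp}.
\end{remark}

The problem is one-dimensional. Let $\mathcal S$ be the class of real random variables with an even log-concave density. We always take the version of the density which is log-concave and upper semicontinuous; it is non-increasing on $[0,\infty)$. By the Brunn--Minkowski inequality, for each unit vector $u$ the function $t\mapsto\vol_{d-1}(K\cap(u^\perp+tu))$ is such a density, and its variance is $L_K^2$. Hence $L_K\vol_{d-1}(K\cap H)\ge I(t_0)$, where
\[
I(t_0)=\inf_{X\in\mathcal S}\sigma_Xf_X(t_0\sigma_X).
\]
The expression under the infimum is unchanged by dilations of $X$. Theorem \ref{thm:slice} is thus a consequence of the following more precise statement.

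\begin{theorem}[\cite{JMN26}]\label{thm:main}
Let $t_0\ge0$.
\begin{enumerate}
\item[(a)] If $t_0\le\sqrt3$, then $I(t_0)=\inf_{b>0}G_{t_0}(b)$.
\item[(b)] The Laplace distribution is a minimizer, that is,
\[
I(t_0)=\lim_{b\to\infty}G_{t_0}(b)=\frac1{\sqrt2}e^{-t_0\sqrt2},
\]
if and only if $t_0\in[\frac1{\sqrt2},\sqrt3]$.
\item[(c)] The uniform distribution is a minimizer with
\[
I(t_0)=\lim_{b\to0}G_{t_0}(b)=\frac1{2\sqrt3}
\]
if and only if $t_0\in[0,c_0]$. Moreover, $\frac12<c_0<\frac1{\sqrt2}$.
\end{enumerate}
\end{theorem}

For $t_0>\sqrt3$ the uniform distribution shows that $I(t_0)=0$, in agreement with (b) and (c). From now on we assume that $t_0\in[0,\sqrt3]$.

Both \cite{MTW26} and \cite{JMN26} use the localization method of Fradelizi and Gu\'edon \cite{FG06}, in the form given in \cite{MNT21}, to pass to a two-parameter family of densities. In \cite{JMN26}, point (a) then comes from a study of the critical points and the boundary of that family. Points (b) and (c) rest on two power series, whose coefficients are checked individually up to orders $25$ and $17$ and estimated beyond.

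Our proof starts from a tangent line to $\log f_X$ at the given point. Its slope selects one comparison density of the same variance, and a single crossing argument bounds the height of the tangent from below. No compactness or description of extreme points is needed. In (b) we differentiate $G_{t_0}$, as in \cite{JMN26}, but the sign of the derivative comes down to the discriminant of one quadratic. In (c) we use Jensen's inequality.

Several ingredients are known. The crossing argument is classical. It is developed systematically by Eskenazis, Nayar and Tkocz \cite{ENT18}, and the comparison densities used below occur among their extremizers for the log-concave moment problem. Truncated Laplace densities are also extremal in the slab problem of Barthe and Koldobsky \cite{BK03}. Finally, the short computation in Lemma \ref{lem:flat} is that of \cite[Claim 3]{MTW26}. We include proofs of everything we use in the proof of Theorem \ref{thm:main}.

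Section \ref{sec:sharp} contains the examples and Section \ref{sec:reduction} the comparison. The three points of Theorem \ref{thm:main} are proved in Sections \ref{sec:a}, \ref{sec:b} and \ref{sec:c}.

\section{Equality cases}\label{sec:sharp}

Sections of the cube parallel to a facet give equality in Theorem \ref{thm:slice}(c). For (a) and (b) we take double cones and their truncations, as in \cite{MTW26,JMN26}. For $b\in(0,\infty]$ let
\[
K_n=\{(x,y)\in\R\times\R^n:\ |x|\le b,\ |y|+|x|/n\le1\},
\]
and let $X_n$ be the first coordinate of a uniform random point of $K_n$. Since $K_n$ is invariant under coordinate reflections, a positive diagonal map takes it to an isotropic body $K_n'$. This map only dilates $X_n$, so
\[
L_{K_n'}\vol_n\big(K_n'\cap\{x=t_0L_{K_n'}\}\big)=\sigma_{X_n}f_{X_n}(t_0\sigma_{X_n}).
\]
For $|x|\le b$ the density of $X_n$ is proportional to $(1-|x|/n)_+^n$. These functions are bounded by $e^{-|x|}$ and converge to it locally uniformly. Hence the normalizing constants and the variances converge too. Since $t_0\sigma(b)<b$ (see Section \ref{sec:reduction}), the right-hand side tends to $G_{t_0}(b)$ for finite $b$. For $b=\infty$ it tends to $\frac1{\sqrt2}e^{-t_0\sqrt2}$. Thus (a) and (b) are sharp as $d\to\infty$.

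\section{Reduction scheme}\label{sec:reduction}

We first record the standard crossing argument.

\begin{lemma}\label{lem:crossing}
Let $f,g$ be even probability densities of variance one. If, for some $r\ge0$, we have $f\ge g$ on $(0,r)$ and $f\le g$ on $(r,\infty)$, then $f=g$ almost everywhere.
\end{lemma}

\begin{proof}
The function $(r^2-x^2)(f(x)-g(x))$ is non-negative almost everywhere and has integral zero.
\end{proof}

It follows that if $X\in\mathcal S$ has variance one and is not uniform, then $[-\sqrt3,\sqrt3]$ lies in the interior of its support (compare \cite[Lemma 3]{MTW26}). Otherwise, with $g$ the uniform density on $[-\sqrt3,\sqrt3]$, the difference $f_X-g$ would be non-increasing on $(0,\sqrt3)$ and zero on $(\sqrt3,\infty)$, and Lemma \ref{lem:crossing} would force $X$ to be uniform. Taking $X=Y_b/\sigma(b)$ gives $\sqrt3\,\sigma(b)<b$, and therefore
\begin{equation}\label{eq:G}
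G_{t_0}(b)=\frac{\sigma(b)}{2(1-e^{-b})}\,e^{-t_0\sigma(b)}.
\end{equation}
We have $\sigma(b)\sim b/\sqrt3$ as $b\to0$ and $\sigma(b)\to\sqrt2$ as $b\to\infty$. So the continuous function $\sigma$ maps $(0,\infty)$ onto $(0,\sqrt2)$, and
\begin{equation}\label{eq:limits}
\lim_{b\to0}G_{t_0}(b)=\frac1{2\sqrt3},
\qquad
\lim_{b\to\infty}G_{t_0}(b)=\frac1{\sqrt2}e^{-t_0\sqrt2}.
\end{equation}
These are the values of $\sigma_Xf_X(t_0\sigma_X)$ for the uniform and the Laplace distribution.

The next lemma takes the place of localization.

\begin{lemma}\label{lem:comparison}
Let $f,g$ be even probability densities of variance one and let $\lambda,s\ge0$. Suppose that on $[0,\infty)$ the function $f$ is non-increasing, $f(x)\le Ae^{-\lambda x}$, and $g$ has one of the forms
\[
g(x)=Ce^{-\lambda x}\one_{[0,s]}(x)
\qquad\text{or}\qquad
g(x)=Ce^{-\lambda\max(x,s)}.
\]
Then $A\ge C$.
\end{lemma}

\begin{proof}
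Suppose that $A<C$. In the first case $f-g$ is negative on $(0,s)$ and non-negative on $(s,\infty)$. In the second case it is non-increasing on $(0,s)$ and negative on $(s,\infty)$. Either way, $f-g$ changes sign at most once on $(0,\infty)$ and is negative on a non-empty open interval. This contradicts Lemma \ref{lem:crossing}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}(\emph{a})}\label{sec:a}

For comparison densities of the second form we need one inequality.

\begin{lemma}[{\cite[Claim 3]{MTW26}}]\label{lem:flat}
For $m\ge1$ let $r=r(m)=\sqrt{m^2+3+2/m}$. Then
\[
\frac rm\,e^{m-1-r}\ge\sqrt6\,e^{-\sqrt6}.
\]
\end{lemma}

\begin{proof}
Equality holds at $m=1$. Since $rr'=(1-\frac1m)(m+1+\frac1m)$ and $m+\frac1m\le r$, the logarithmic derivative of the left-hand side is
\[
\Big(1-\frac1m\Big)\Big(1-\frac{(m+1+\frac1m)(r-1)}{r^2}\Big)
\ge\Big(1-\frac1m\Big)\Big(1-\frac{r^2-1}{r^2}\Big)\ge0.\qedhere
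\]
\end{proof}

As $Y_b\in\mathcal S$, we have $I(t_0)\le\inf_bG_{t_0}(b)$. For the converse, let $f$ be the density of some $X\in\mathcal S$ of variance one. We must show that $f(t_0)\ge\inf_bG_{t_0}(b)$. By \eqref{eq:limits} we may assume that $X$ is not uniform. Then $t_0$ is an interior point of the support, so the concave function $\log f$ has a supporting line there:
\[
f(x)\le f(t_0)e^{-\lambda(x-t_0)},\qquad x\ge0.
\]
Since $f$ is largest at $0$, we can take $\lambda\ge0$. By Lemma \ref{lem:comparison},
\begin{equation}\label{eq:key}
f(t_0)\ge Ce^{-\lambda t_0}
\end{equation}
for any comparison density $g$ with this $\lambda$. It remains to write down such a density.

If $\lambda=0$, take the uniform density on $[-\sqrt3,\sqrt3]$. Then \eqref{eq:key} reads $f(t_0)\ge\frac1{2\sqrt3}$.

If $0<\lambda<\sqrt2$, choose $b$ with $\sigma(b)=\lambda$ and take the density of $Y_b/\lambda$. It has the first form, with $C=\lambda/(2(1-e^{-b}))$, and \eqref{eq:key} reads $f(t_0)\ge G_{t_0}(b)$.

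If $\lambda\ge\sqrt2$, choose $m\ge1$ with $r=r(m)=\sqrt3\,\lambda$. This is possible because $r(1)=\sqrt6$ and $r(m)\to\infty$ as $m\to\infty$. The probability density
\[
g(x)=\frac\lambda{2m}\min\big(1,e^{m-1-\lambda|x|}\big)
\]
has variance $(m^3+3m+2)/(3m\lambda^2)=1$. It has the second form, with $C=\frac{\lambda}{2m}e^{m-1}$. Now \eqref{eq:key}, Lemma \ref{lem:flat} and $t_0\le\sqrt3$ give
\[
f(t_0)\ge\frac1{2\sqrt3}\cdot\frac rm\,e^{m-1-r}\cdot e^{\lambda(\sqrt3-t_0)}
\ge\frac1{\sqrt2}\,e^{-\sqrt6}\,e^{\sqrt2(\sqrt3-t_0)}
=\frac1{\sqrt2}e^{-t_0\sqrt2}.
\]
By \eqref{eq:limits}, each of the three lower bounds is at least $\inf_bG_{t_0}(b)$. \qed

\section{Proof of Theorem \ref{thm:main}(\emph{b})}\label{sec:b}

Write $\sigma=\sigma(b)$. Differentiating $(1-e^{-b})\sigma^2=\int_0^bx^2e^{-x}\dd x$ gives
\[
2\sigma\sigma'=\frac{b^2-\sigma^2}{e^b-1}>0.
\]
Hence, by \eqref{eq:G},
\[
(\log G_{t_0})'(b)=\frac{\sigma'}{\sigma}-\frac1{e^b-1}-t_0\sigma'=\sigma'\cdot\big(T(b)-t_0\big),
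\qquad
T(b)=\frac1\sigma-\frac{2\sigma}{b^2-\sigma^2}.
\]
As $b\to\infty$ we have $T(b)\to\frac1{\sqrt2}$. So for $t_0<\frac1{\sqrt2}$ the function $G_{t_0}$ is eventually strictly increasing, and $I(t_0)<\lim_{b\to\infty}G_{t_0}(b)$.

We claim that $T(b)<\frac1{\sqrt2}$ for all $b>0$. Then $G_{t_0}$ is decreasing for $t_0\ge\frac1{\sqrt2}$, and point (a) finishes the proof. Put $y=\sigma/\sqrt2\in(0,1)$. Clearing denominators turns the claim into $b^2(1-y)<2y^2(3-y)$. After multiplication by $(1+y)/y^2$ this becomes
\begin{equation}\label{eq:D}
\frac D2+(1-y)^2<4,\qquad\text{where}\quad D=\frac{b^2}{y^2}-b^2.
\end{equation}
Keeping three terms of the series in the denominator, we get
\[
D=\frac{b^3(1+b/2)}{e^b-1-b-b^2/2}<\frac{120+60b}{20+5b+b^2}<6+3b.
\]
In particular $b^2/y^2<b^2+3b+6<(b+\frac52)^2$, so that $0<1-y<\frac5{2b+5}$. Therefore
\begin{align*}
\frac D2+(1-y)^2&<\frac{60+30b}{20+5b+b^2}+\frac{25}{(2b+5)^2}\\
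&=4-\frac{16b^4+5b\,(8b^2-9b+5)}{(20+5b+b^2)(2b+5)^2}.
\end{align*}
The quadratic $8b^2-9b+5$ has negative discriminant, and \eqref{eq:D} follows. \qed

\section{Proof of Theorem \ref{thm:main}(\emph{c})}\label{sec:c}

By point (a) and \eqref{eq:limits}, we have $I(t_0)=\frac1{2\sqrt3}$ exactly when $G_{t_0}(b)\ge\frac1{2\sqrt3}$ for all $b>0$. By \eqref{eq:G} this is the condition $t_0\le c_0$. Letting $b\to\infty$ in the definition of $c_0$ gives
\[
c_0\le\frac{\log\sqrt6}{\sqrt2}<\frac1{\sqrt2}.
\]

It remains to show that $c_0>\frac12$. Let $\xi$ have density $(3-x^2)/(2\sqrt3)$ on $[0,\sqrt3]$ and put $q=\E e^{-\sqrt2\,\xi}$. Fix $b>0$ and write $\sigma=\sigma(b)$. The density $g$ of $Y_b/\sigma$ has variance one and satisfies $g(x)\le\sigma e^{-\sigma|x|}/(2(1-e^{-b}))$. Hence
\[
1=\int_0^\infty(3-x^2)g(x)\dd x
\le\frac{\sqrt3\,\sigma}{1-e^{-b}}\,\E e^{-\sigma\xi}
\le\frac{\sqrt3\,\sigma}{1-e^{-b}}\,q^{\sigma/\sqrt2}.
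\]
In the first inequality we discarded the range $x>\sqrt3$. The second is Jensen's inequality, which applies because $\sigma<\sqrt2$. Taking logarithms and then the infimum over $b$, we obtain $c_0\ge\frac1{2\sqrt2}\log(q^{-2})$.

Finally, the first five terms of the exponential series give $e^{\sqrt6}>\frac{11}2+2\sqrt6>3(1+\sqrt6)$. Integrating by parts, we find
\[
q=\frac{2+(1+\sqrt6)e^{-\sqrt6}}{2\sqrt6}<\frac7{6\sqrt6}.
\]
Thus $q^{-2}>\frac{216}{49}>4\cdot\frac{11}{10}$, and $\log(q^{-2})>\frac43+\frac1{11}>\sqrt2$. This proves that $c_0>\frac12$. \qed

\end{document}
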